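\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\omega}
\newcommand{\Fmin}{\Phi_{\min}}
\newcommand{\Fmax}{\Phi_{\max}}
\newcommand{\low}{\textsf{low}}
\newcommand{\high}{\textsf{high}}

\begin{document}
\title{Information Design for Traffic Spillover in Series-Parallel Networks with One Uncertain Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incident on a main road pushes traffic onto detours. Wu and Amin (2019) found the signal that minimizes this spillover when only a given fraction of travelers receives it, for two routes, two states and two signal values. We solve their problem for series-parallel networks with one incident-prone link, any bounded distribution of incident severity, and any set of signal values. We assume that costs are affine, that the same links are used in the best and worst states, and that the incident-prone link carries some but not all of the traffic. For every fraction, an optimal common signal pools the mild states, discloses the intermediate states, and pools the severe states. We determine its two cutoffs, the minimum spillover, and the exact fraction beyond which a larger audience brings no gain. When only the congestion coefficient is uncertain, two cutoffs remain optimal on affine parallel networks whose used links vary with the state. On two parallel links, with an incident cost of degree $d$ and a convex detour cost, enlarging the audience can multiply the minimum spillover by at most $d$. This factor is tight.
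\end{abstract}

\section{INTRODUCTION}
When a highway loses capacity, informed drivers move to local streets. An authority that observes the incident can limit this diversion by choosing what to announce, although its announcements reach only some of the drivers. Wu and Amin \cite{WA} modeled this situation as a problem of Bayesian persuasion \cite{KG}. Their authority sends one signal to a fraction $\lambda$ of the travelers and minimizes the \emph{spillover}, which is the expected flow above a threshold on a regulated road. Their Theorem 1 gives the optimal binary signal for two affine routes and two states. It also shows that the minimum spillover stops decreasing at some $\lambda<1$.

Real incidents vary in severity, and real detours overlap. The extension to multiple routes and states was left open in \cite{WA}. We therefore ask: \emph{Which incidents should the authority pool, which should it disclose, and how many travelers does it need to reach?}

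We consider a series-parallel network in which the cost of one link depends on a real-valued severity with an arbitrary bounded prior. Both the slope and the free-flow time of this link may increase with severity. Throughout, this link carries some but not all of the traffic under complete information.

Our approach has two steps. First, we reduce the equilibrium to one dimension. The flow on the uncertain link is the flow that would arise if everyone received the signal, clipped to an interval whose length is the informed mass (Proposition \ref{prop:eq}). Second, we prove a family of lower bounds that hold for all information structures, and attain one of them at each $\lambda$.

This solves the problem for every detour link and every threshold, provided that costs are affine and the same links are used in the best and worst states (Proposition \ref{prop:none}, Theorem \ref{thm:main}). An optimal structure has two cutoffs, which pass through four regimes as $\lambda$ grows. The minimum spillover is convex in $\lambda$ and becomes constant at an explicit fraction. Theorem 1 of \cite{WA} is the case of two routes and two states. In general, no finite set of signal values is optimal (Example \ref{ex}).

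We then relax these conditions on parallel networks with state-independent free-flow times (Theorem \ref{thm:nonlinear}). For affine costs, two cutoffs remain optimal when the set of used links varies. For two links, with an incident cost of degree $d$ and a convex detour cost, a larger audience can raise the minimum spillover, and the worst-case factor is exactly $d$. With the standard quartic road cost, having to inform everyone can thus nearly quadruple the spillover.

Most work on information design in routing minimizes total travel time \cite{DKM,TT,GHKK,ACC}. The closest paper after \cite{WA} is that of Zhu and Savla \cite{ZS}, who allow partial participation. For finitely many states, they minimize travel time by polynomial optimization. They also show by examples that a larger audience for a public signal can increase travel time. We instead obtain an analytical solution for spillover, and a tight bound on the corresponding effect.

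We use several ideas from persuasion without a partial audience. Interval disclosure and verification by duality are due to Kolotilin \cite{K} and Dworczak and Martini \cite{DM}; see \cite{KCW} for nonlinear preferences. When $\lambda=1$ and the free-flow time is fixed, the form of our solution follows from the censorship theorem of \cite{KMZ}. Step 3 in the proof of Theorem \ref{thm:nonlinear} uses the representation of signals by convex functions from \cite{GK}. The additional difficulty here is that uninformed travelers respond to the whole information structure. The flow after a signal is therefore not a function of its posterior alone.

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:eq} its equilibrium. Sec.~\ref{sec:design} solves the design problem. Sec.~\ref{sec:impact} treats varying sets of used links and nonlinear costs.

\section{Model}\label{sec:model}
\subsection{Network}
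A mass $D$ of non-atomic travelers crosses a two-terminal series-parallel network, that is, a network built from single directed links by series and parallel composition. A \emph{route} is a directed path from the origin to the destination. A \emph{flow of value $n$} is a vector of link loads obtained by distributing mass $n$ over the routes.

The state $\w$ has an arbitrary prior whose support has smallest and largest points $0<\w_{\min}<\w_{\max}<\infty$. It affects one link $e_0$, whose cost at flow $F$ is
\[
c^\w_{e_0}(F)=\w F^d+b(\w).
\]
Here $d\ge1$, and $b$ is continuous and nondecreasing on $[\w_{\min},\w_{\max}]$. Every other link has a state-independent, continuous, strictly increasing cost $c_e$. We write $c^\w(f)$ for the vector of link costs at flow $f$.

As in \cite{WA}, we assume throughout that the complete-information equilibrium flow on $e_0$ lies in $(0,D)$ in both extreme states. A link is a \emph{detour link} if no route contains both it and $e_0$.

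\subsection{Information Structure and Traffic Flow Regulation}
An information structure $\pi$ specifies the distribution of a signal $s$ given $\w$. The signal space is arbitrary. Population 1, of mass $k=\lambda D$, observes the same signal $s$. Population 2 knows only $\pi$ and the prior. We use $k$ as the audience parameter.

Population 1 chooses a flow $q^1(s)$ of value $k$, and population 2 chooses a flow $q^2$ of value $D-k$. The total flow is $f(s)=q^1(s)+q^2$. Given a regulated link $e_1$ and a threshold $\tau\ge0$, the spillover is $\E(f_{e_1}(s)-\tau)_+$.

\subsection{Information Design Problem}
The pair $(q^1,q^2)$ is a \emph{Bayesian Wardrop equilibrium} if every traveler uses a route of least expected cost. Equivalently:
\begin{itemize}
\item[-] almost surely, $q^1(s)$ minimizes $\E[\langle c^\w(f(s)),x\rangle\mid s]$ over flows $x$ of value $k$;
\item[-] $q^2$ minimizes $\E\langle c^\w(f(s)),x\rangle$ over flows $x$ of value $D-k$.
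\end{itemize}
We show below that the equilibrium total flow is unique. Let $L(\pi,k)$ be its spillover. The design problem is
\[
L^*(k)=\inf_\pi L(\pi,k).
\]

The following structures will solve it. Let $Q$ be the right-continuous quantile function of the prior, with $Q(1)=\w_{\max}$. Write $\w=Q(\xi)$, where the \emph{rank} $\xi$ is uniform on $[0,1]$. The authority generates $\xi$ by randomizing within atoms of the prior. For $0\le t_1\le t_2\le1$, the \emph{two-cutoff structure} $\pi(t_1,t_2)$ sends \low{} if $\xi<t_1$, sends \high{} if $\xi>t_2$, and discloses $\w$ otherwise.

We write $[x]_l^u=\min\{u,\max\{x,l\}\}$, and $\E[X;Y]$ for the expectation of $X$ times the indicator of an event $Y$.

\section{Bayesian Wardrop Equilibrium}\label{sec:eq}
We first describe the rest of the network in terms of the flow on $e_0$. For $F\in[0,D]$, let $\phi(F)$ minimize $\sum_{e\ne e_0}\int_0^{f_e}c_e(x)\,dx$ over flows of value $D$ with $f_{e_0}=F$. By strict convexity, $\phi(F)$ is unique and continuous in $F$.

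At $\phi(F)$, let $C_0(F)$ be the least cost of a route avoiding $e_0$. Let $C_1(F)$ be the least cost of a route through $e_0$, not counting $e_0$ itself. The cost difference between these two classes of routes is
\[
\delta(\w,F)=c_{e_0}^\w(F)+C_1(F)-C_0(F).
\]
The optimality condition for $\phi(F)$ is that every route in any of its route decompositions is cheapest in its class. Hence every flow $x$ of value $n$ satisfies
\begin{equation}\label{eq:price}
\langle c^\w(\phi(F)),x\rangle\ge nC_0(F)+x_{e_0}\,\delta(\w,F),
\quad\text{with equality if }x\le\phi(F).
\end{equation}
Taking $x=\phi(F')$ shows that $C_1-C_0$ is a subgradient of the minimum value in the definition of $\phi$. It is therefore nondecreasing. Thus $\delta$ is continuous, strictly increasing in $F$, and strictly increasing in $\w$ when $F>0$.

The complete-information flow $\Phi(\w)$ on $e_0$ is the root of $\delta(\w,\cdot)$. It is continuous and strictly decreasing, with range $[\Fmin,\Fmax]\subset(0,D)$. Given $\pi$, let $G=G(s)\in[\Fmin,\Fmax]$ be the root of $\E[\delta(\w,\cdot)\mid s]$. Let $F_0$ be the root of $\E\,\delta(\w,\cdot)$.

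The next lemma shows that the flow on $e_0$ can be moved across an interval of length $k$ by rerouting a mass of only $k$. Its first part, and the cycle argument, are in the spirit of Granot and Veinott \cite{GV}.

\begin{lemma}\label{lem:network}
The function $\phi_e$ is nonincreasing if $e$ is a detour link, and nondecreasing otherwise. For $0\le l\le u\le D$, there is a flow $y$ of value $D-(u-l)$ with $y\le\phi(F)$ for all $F\in[l,u]$.
\end{lemma}
\begin{proof}
Decompose the circulation $z=\phi(u)-\phi(l)$ into positively weighted simple cycles whose signs agree with those of $z$. Each such cycle $\chi$ contains $e_0$. Otherwise $\phi(l)+\epsilon\chi$ and $\phi(u)-\epsilon\chi$ would be feasible in their respective problems for small $\epsilon>0$. Optimality would give $\langle c^\w(\phi(u))-c^\w(\phi(l)),\chi\rangle\le0$, although every link of $\chi$ contributes a positive term. Consequently the weights sum to $u-l$.

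Induction on the construction of the network gives two standard facts. Every undirected simple path between the terminals is a route. Every simple cycle consists of two directed paths, one through each component of a parallel composition. In each cycle $\chi$, the path containing $e_0$ has positive sign and extends to a route. The other path has negative sign and consists of detour links. This proves the monotonicity.

Now give link $e$ the capacity $\min_{F\in[l,u]}\phi_e(F)=\phi_e(u)-(z_e)_+$. The maximum flow value is computed by taking minima over series compositions and sums over parallel compositions. It therefore equals the capacity of a set $K$ of links that meets every route exactly once. We have $\sum_{e\in K}\phi_e(u)=D$. The positive path of each cycle meets $K$ at most once, so $\sum_{e\in K}(z_e)_+\le u-l$. The maximum flow value is thus at least $D-(u-l)$.
\end{proof}

\begin{proposition}\label{prop:eq}
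For every $\pi$ and $k$, the function $H(l)=\E\,\delta(\w,[G]_l^{l+k})$ is continuous and nondecreasing on $[0,D-k]$, with $H(0)\le0\le H(D-k)$. For any zero $l$ of $H$, the almost surely unique equilibrium total flow is $\phi(F)$, where
\[
F=[G]_l^{l+k}\in[\Fmin,\Fmax].
\]
\end{proposition}
\begin{proof}
Continuity and monotonicity are inherited from $\delta$. The endpoint signs follow from $[G]_0^k\le G\le[G]_{D-k}^D$. If $H(l)=0$, the interval $[l,l+k]$ must meet $[\Fmin,\Fmax]$, which gives the range of $F$. By construction,
\begin{equation}\label{eq:sign}
\E[\delta(\w,F)\mid s]>0\ \Rightarrow\ F=l,
\qquad
\E[\delta(\w,F)\mid s]<0\ \Rightarrow\ F=l+k.
\end{equation}

Take $y$ from Lemma \ref{lem:network} with $u=l+k$. Since $y\le\phi(l)$ and $\phi(u)-y$ is a flow of value $k$, we have $y_{e_0}=l$. Put $q^2=y$ and $q^1(s)=\phi(F)-y$. Both attain equality in \eqref{eq:price}. Population 2 is optimizing because $\E\,\delta(\w,F)=0$. Population 1 is optimizing because, by \eqref{eq:sign}, $q^1_{e_0}(s)=F-l$ minimizes $x\,\E[\delta(\w,F)\mid s]$ over $x\in[0,k]$.

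For two equilibrium flows $f$ and $f'$, adding the equilibrium inequalities gives $\E\langle c^\w(f)-c^\w(f'),f-f'\rangle\le0$. Strict monotonicity implies $f=f'$ almost surely.
\end{proof}

Proposition \ref{prop:eq} extends Proposition 1 of \cite{WA}. The principle that a population's size bounds the effect of its signal on flows is developed in \cite{WAO}.

\section{Optimal Information Design}\label{sec:design}
This section uses the following assumption, which holds in the model of \cite{WA}.

\begin{assumption}\label{as}
All costs are affine in the flow, so that $d=1$. The complete-information equilibria in states $\w_{\min}$ and $\w_{\max}$ use the same set of links.
\end{assumption}

By \eqref{eq:price}, every route within this set is cheapest in its class at both $\phi(\Fmin)$ and $\phi(\Fmax)$. Since costs are affine, the same holds at every convex combination of these flows. Hence $\phi$, $C_0$ and $C_1$ are affine on $[\Fmin,\Fmax]$. On this interval, write $C_1(F)-C_0(F)=a_0F-b_0$, where $a_0\ge0$. Then
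\[
\delta(\w,F)=AF-B,\qquad A=\w+a_0,\qquad B=b_0-b(\w)=A\,\Phi(\w).
\]
Let $\bar A=\E A$ and $\bar B=\E B$, so that $F_0=\bar B/\bar A$. Let $A_{\min}$ and $A_{\max}$ be the extreme values of $A$. Let $-\rho$ be the slope of $\phi_{e_1}$ on $[\Fmin,\Fmax]$. By Lemma \ref{lem:network}, $\rho\ge0$ for every detour link.

\begin{proposition}\label{prop:none}
Under Assumption \ref{as}, giving no information is optimal for every $k$ in each of these cases: $\phi_{e_1}(F_0)\le\tau$; $\rho=0$; $\rho<0$ and $b$ is constant.
\end{proposition}
\begin{proof}
Without information, $F=F_0$. The first two cases are immediate. In the third, $G=B/\E[A\mid s]$ with $B$ constant, so $F$ is a nonincreasing function of $\E[A\mid s]$. Hence $\bar B=\E[AF]\le\bar A\,\E F$, that is, $\E F\ge F_0$. The loss is convex and nondecreasing in $F$, and Jensen's inequality applies.
\end{proof}

From now on in this section, let $\rho>0$ and $\phi_{e_1}(F_0)>\tau$. Together with Proposition \ref{prop:none}, this covers every detour link, and every link when $b$ is constant.

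Let $T$ be the largest $F\in[\Fmin,\Fmax]$ with $\phi_{e_1}(F)\ge\tau$, and let $L_0=(\phi_{e_1}(\Fmax)-\tau)_+$. Then $F_0<T\le\Fmax$ and
\[
L(\pi,k)=L_0+\rho\,\E(T-F)_+.
\]
We first prove an inequality that every equilibrium satisfies (Lemma \ref{lem:key}). We then turn it into lower bounds that are affine in $k$ (Lemma \ref{lem:bound}).

\begin{lemma}\label{lem:key}
In every equilibrium, $\E[w(\w)\,\delta(\w,F)]\le0$ for every nonincreasing function $w$ on $[\w_{\min},\w_{\max}]$.
\end{lemma}
\begin{proof}
Put $\hat\w=\Phi^{-1}(F)$. Since $\delta(\w,F)$ has the sign of $\w-\hat\w$,
\begin{equation}\label{eq:pointwise}
(w(\w)-w(\hat\w))\,\delta(\w,F)\le0.
\end{equation}
The variable $Z=\E[\delta(\w,F)\mid s]$ has mean zero. By \eqref{eq:sign}, it is positive only where $F=l$ and negative only where $F=l+k$. As $w(\hat\w)$ is a nondecreasing function of $F$, we obtain $\E[w(\hat\w)\delta(\w,F)]=\E[w(\hat\w)Z]\le0$. Add the expectation of \eqref{eq:pointwise}.
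\end{proof}

For a \emph{level} $\sigma\in[A_{\min},A_{\max}]$, define
\[
\beta(\sigma)=\E(1-A/\sigma)_+,\qquad \gamma(\sigma)=\E(A/\sigma-1)_+.
\]
Both are continuous, $\beta$ increases strictly from zero, and $\gamma$ decreases strictly to zero. They are equal at $\bar A$. Let $\Sigma$ be the set of pairs of levels $\sigma_1\le\sigma_2$ with $\beta(\sigma_1)\ge\gamma(\sigma_2)$.

\begin{lemma}\label{lem:bound}
For every $\pi$, $k$ and $(\sigma_1,\sigma_2)\in\Sigma$,
\[
\E(T-F)_+\ \ge\ J_k(\sigma_1,\sigma_2):=
T\big(1-\beta(\sigma_1)+\gamma(\sigma_2)\big)-k\gamma(\sigma_2)-\E\frac{B}{[A]_{\sigma_1}^{\sigma_2}}.
\]
\end{lemma}
\begin{proof}
Put $\tilde A=[A]_{\sigma_1}^{\sigma_2}$, $X=\min\{F,T\}$ and $u=\operatorname{ess\,sup}X$. By Proposition \ref{prop:eq}, $u-k\le X\le u\le T$. Write
\begin{equation}\label{eq:split}
\E X=\E\big[X(1-A/\tilde A)\big]+\E\big[(AX-B)/\tilde A\big]+\E[B/\tilde A].
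\end{equation}
Since $1-A/\tilde A=(1-A/\sigma_1)_+-(A/\sigma_2-1)_+$, the first term is at most
\[
u\beta(\sigma_1)-(u-k)\gamma(\sigma_2)\le T\big(\beta(\sigma_1)-\gamma(\sigma_2)\big)+k\gamma(\sigma_2).
\]
The second term is at most $\E[\delta(\w,F)/\tilde A]$, which is nonpositive by Lemma \ref{lem:key}. Finally, $(T-F)_+=T-X$.
\end{proof}

We now define the regimes. Let $a(t)=Q(t)+a_0$ and $S(t)=\E[A;\xi>t]$. The values of $G$ for the two pools at cutoff $t$ are
\[
\Phi_L(t)=\frac{\E[B;\xi<t]}{\bar A-S(t)},\qquad
\Phi_H(t)=\frac{\E[B;\xi>t]}{S(t)},
\]
with $\Phi_L(0)=\Fmax$ and $\Phi_H(1)=\Fmin$. These are $A$-weighted averages of $\Phi(\w)$, and both are continuous and nonincreasing. Define
\begin{gather*}
t_0=\Pr(A\le\bar A),\qquad t^-=\max\{t:\Phi_L(t)=T\},\\
t^+=\min\{t\ge t_0:\gamma(a(t))\le\beta(a(t^-))\},\qquad
\kappa(t)=\min\Big\{\frac{\bar AT-\bar B}{S(t)},\ T-\Phi_H(t)\Big\}.
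\end{gather*}
A positive number divided by zero is read as $+\infty$. The function $\kappa$ is continuous and nondecreasing. The identity
\[
\bar AT-\bar B=(T-\Phi_L(t))(\bar A-S(t))+(T-\Phi_H(t))S(t)
\]
shows that $\kappa(t)$ equals its first term for $t\le t^-$ and its second term for $t\ge t^-$. The regime boundaries are
\[
k_1=\min\Big\{\frac{\bar AT-\bar B}{S(t_0)},\ \Phi_L(t_0)-\Phi_H(t_0)\Big\},\quad
k_2=\kappa(t^+),\quad k_3=\kappa(1)=T-\Fmin.
\]
If $t^-\ge t_0$, then $t^+=t_0$ and $k_1=k_2$. If $t^-<t_0$, then
\begin{equation}\label{eq:k12}
k_1=\Phi_L(t_0)-\Phi_H(t_0)<\Phi_L(t^-)-\Phi_H(t^+)=k_2.
\end{equation}
In both cases $k_1\le k_2\le k_3<D$.

Say that a level $\sigma$ \emph{fits} a cutoff $t$ if $a\le\sigma$ on $[0,t)$ and $a\ge\sigma$ on $(t,1]$. A pair with $t^-\le t_1\le t_0\le t_2$ is \emph{balanced} if $t_1$ and $t_2$ are fitted by levels $\sigma_1\le\bar A\le\sigma_2$ with $\beta(\sigma_1)=\gamma(\sigma_2)$. When $Q$ is continuous, this is simply the equation $\beta(a(t_1))=\gamma(a(t_2))$.

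\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, with $\rho>0$ and $\phi_{e_1}(F_0)>\tau$. For each $k$, the following cutoffs exist, and $\pi(t_1,t_2)$ is optimal among all information structures.
\begin{itemize}
\item[-] Regime $\Lambda_1$, $0\le k<k_1$: $t_1=t_2=t_0$.
\item[-] Regime $\Lambda_2$, $k_1\le k<k_2$: any balanced pair with $\Phi_L(t_1)-\Phi_H(t_2)=k$.
\item[-] Regime $\Lambda_3$, $k_2\le k<k_3$: any $t_2\ge t^+$ with $\kappa(t_2)=k$, and $t_1=\min\{t_2,t^-\}$.
\item[-] Regime $\Lambda_4$, $k_3\le k\le D$: $t_1=t^-$ and $t_2=1$.
\end{itemize}
The minimum spillover is
\begin{equation}\label{eq:value}
L^*(k)=L_0+\rho\max_{(\sigma_1,\sigma_2)\in\Sigma}J_k(\sigma_1,\sigma_2).
\end{equation}
It is convex in $k$, strictly decreasing on $[0,k^*]$, and constant on $[k^*,D]$, where
\begin{equation}\label{eq:kstar}
k^*=\min\Big\{\frac{\bar AT-\bar B}{pA_{\max}},\ T-\Fmin\Big\}<D,
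\qquad p=\Pr(\w=\w_{\max}).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the cutoffs exist.} In $\Lambda_3$ this follows from continuity of $\kappa$. If $\Lambda_2$ is nonempty, then $t^-<t_0$ and $a(t^-)\le\bar A$. For $\sigma\in[a(t^-),\bar A]$, let $\sigma'\in[\bar A,A_{\max}]$ be the unique solution of $\gamma(\sigma')=\beta(\sigma)$. It is continuous in $\sigma$.

The pairs in $[t^-,t_0]\times[t_0,1]$ fitted by $(\sigma,\sigma')$ form a closed rectangle, which contains $(\Pr(A\le\sigma),\Pr(A\le\sigma'))$. As a correspondence in $\sigma$, these rectangles have a compact graph and connected values, so their union is connected. The union consists of balanced pairs. It contains $(t_0,t_0)$, at $\sigma=\bar A$, and $(t^-,t^+)$, at $\sigma=a(t^-)$. By \eqref{eq:k12}, the continuous function $\Phi_L(t_1)-\Phi_H(t_2)$ takes every value in $[k_1,k_2]$ on it.

\emph{Step 2: flows and levels.} There are two cases.

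(a) Suppose $k$ is in $\Lambda_1$, or in $\Lambda_3$ with $t_2\le t^-$. Then $t_1=t_2=t$, and the definitions give
\[
k\le\Phi_L(t)-\Phi_H(t),\qquad kS(t)\le\bar AT-\bar B.
\]
The second inequality is an equality in $\Lambda_3$. Set $u=(\bar B+kS(t))/\bar A\le T$ and $l=u-k$. Since $\bar B=\Phi_L(t)(\bar A-S(t))+\Phi_H(t)S(t)$,
\begin{align*}
\bar A\,(\Phi_L(t)-u)&=S(t)\,(\Phi_L(t)-\Phi_H(t)-k)\ge0,\\
\bar A\,(l-\Phi_H(t))&=(\bar A-S(t))\,(\Phi_L(t)-\Phi_H(t)-k)\ge0.
\end{align*}
So clipping $G$ to $[l,u]$ gives $u$ on \low{} and $l$ on \high{}. Also $H(l)=\bar Au-kS(t)-\bar B=0$. By Proposition \ref{prop:eq}, these are the equilibrium flows. Choose $\sigma_1=\sigma_2=\bar A$ in $\Lambda_1$, and $\sigma_1=\sigma_2=a(t)\ge\bar A$ in $\Lambda_3$. Then $\tilde A$ is constant, so $\E[\delta(\w,F)/\tilde A]=0$.

(b) In all other cases, set $u=\Phi_L(t_1)\le T$ and $l=\Phi_H(t_2)$. Then $u-l=k$ in $\Lambda_2$ and $\Lambda_3$, and $u-l\le k$ in $\Lambda_4$. Since $G\in[l,u]$, Proposition \ref{prop:eq} gives $F=G$. In $\Lambda_2$, choose the levels of the balanced pair. In $\Lambda_3$ and $\Lambda_4$, choose $\sigma_i=a(t_i)$; here $u=T$, and $\beta(\sigma_1)\ge\gamma(\sigma_2)$ because $t_1=t^-$ and $t_2\ge t^+$. The levels fit the cutoffs, so $\tilde A$ is a function of the signal. Since $\E[\delta(\w,F)\mid s]=0$, we again have $\E[\delta(\w,F)/\tilde A]=0$.

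\emph{Step 3: the bound is attained.} In both cases $(\sigma_1,\sigma_2)\in\Sigma$ and $F\le T$, so the second term of \eqref{eq:split} vanishes. Almost surely, $F=u$ where $A<\sigma_1$ and $F=l$ where $A>\sigma_2$. The first term therefore equals
\[
u\big(\beta(\sigma_1)-\gamma(\sigma_2)\big)+(u-l)\gamma(\sigma_2).
\]
In $\Lambda_1$ and $\Lambda_2$ we have $\beta(\sigma_1)=\gamma(\sigma_2)$, and elsewhere $u=T$. In $\Lambda_4$ we have $\gamma(\sigma_2)=0$, and elsewhere $u-l=k$. Thus Lemma \ref{lem:bound} holds with equality. This proves optimality and \eqref{eq:value}. As a maximum of nonincreasing affine functions, $L^*$ is convex and nonincreasing.

\emph{Step 4: the critical audience.} We have $k^*=\kappa(1-p)$. Moreover, $a(t)=A_{\max}$ exactly when $t\ge1-p$. Hence $t^+\le1-p$ and $k_2\le k^*\le k_3$.

If $k\ge k^*$, we may take $t_2\ge1-p$, so that $\gamma(\sigma_2)=0$. The attained bound is then independent of the audience. Hence $L^*(k)$ is the smallest value of $L^*$.

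If $k<k^*$, then $\sigma_2<A_{\max}$. This is clear in $\Lambda_1$, and in $\Lambda_3$ it follows from $t_2<1-p$. In $\Lambda_2$, the equality $\sigma_2=A_{\max}$ would force $\sigma_1=A_{\min}$ and $k=\Fmax-\Fmin\ge k_3$, which is impossible. So $\gamma(\sigma_2)>0$, and every $k'<k$ satisfies
\[
L^*(k')\ge L^*(k)+\rho\gamma(\sigma_2)(k-k')>L^*(k).\qedhere
\]
\end{proof}

We note three consequences. First, consider the model of \cite{WA}, in which $\rho=1$ and $T=D-\tau$. With two states, $t_0=1-p\le t^-$, so $\Lambda_2$ is empty. The ratios $k_1/D=k^*/D$ and $k_3/D$ are the thresholds $\underline\lambda$ and $\bar\lambda$ of \cite{WA}, and our other three regimes are theirs. In particular, their restriction to two signal values loses nothing.

Second, \eqref{eq:kstar} explains why the spillover in \cite{WA} stops falling at $\underline\lambda$ rather than at $\bar\lambda$. This requires a large enough atom at the worst state. Without such an atom, the spillover falls strictly all the way to $k_3$.

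Third, the flows in the intermediate states are forced. Any optimal structure must attain equality almost surely in \eqref{eq:pointwise}, with $w=1/\tilde A$ and the levels of Step 2. It therefore induces $F=\Phi(\w)$ almost surely on the event $\sigma_1<A<\sigma_2$.

\begin{example}\label{ex}
Take the network in the example of \cite{WA}. It has two links with costs $\w F+15$ and $2x+20$, demand $D=10$, and threshold $\tau=2.5$ on the second link. Let $\w$ be uniform on $[1,3]$. Then $B=25$, $T=7.5$, $a(t)=3+2t$, and
\[
\Phi_L(t)=\frac{25}{3+t},\quad \Phi_H(t)=\frac{25}{4+t},\quad
\beta(a(t))=\frac{t^2}{3+2t},\quad \gamma(a(t))=\frac{(1-t)^2}{3+2t}.
\]
Hence $t^-=1/3$, $t_0=1/2$ and $t^+\approx0.640$. All four regimes occur, with boundaries at $\lambda\approx0.159$, $\lambda\approx0.211$ and $\lambda=0.25$. The spillover falls from $1.25$ to $5-12.5\ln(15/11)\approx1.123$, which is first reached at $\lambda=0.25$. For every $k>k_1$ we have $\sigma_1<\sigma_2$, so no structure with finitely many signal values is optimal.
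\end{example}

\section{Impact of the Audience beyond Assumption \ref{as}}\label{sec:impact}
We now ask which conclusions survive when the used links vary or the costs are nonlinear. Let $b$ be constant and $e_1\ne e_0$. We consider two settings:
\begin{itemize}
\item[(S1)] any number of parallel links with affine costs, so that $d=1$;
\item[(S2)] two parallel links, with any $d\ge1$ and a convex cost $c_{e_1}$.
\end{itemize}

\begin{theorem}\label{thm:nonlinear}
In settings \textup{(S1)} and \textup{(S2)}, the following hold.
\begin{itemize}
\item[(i)] If the authority may choose any audience $k'\le k$ as well as the structure, then its minimum spillover is attained by a two-cutoff structure.
\item[(ii)] If $k\le k''$, then $L^*(k'')\le d\,L^*(k)$. If $d=1$, then a two-cutoff structure is optimal for every fixed audience.
\item[(iii)] For every $d>1$, the factor $d$ cannot be lowered in \textup{(S2)}, even with two states, an affine $c_{e_1}$ and $k''=D$.
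\end{itemize}
\end{theorem}

\begin{proof}
Let $M=\E[\w\mid s]$. For $F\in[\Fmin,\Fmax]$ we have $\delta(m,F)=F^d(m-\Phi^{-1}(F))$, so $G=\Phi(M)$. The loss $\ell(F)=(\phi_{e_1}(F)-\tau)_+$ is continuous and nonincreasing. If $\ell(F_0)=0$, the uninformative structure $\pi(0,0)$ proves (i) and (ii). Otherwise put $T=\sup\{F\le\Fmax:\ell(F)>0\}>F_0$.

We claim that $v(m)=\ell(\Phi(m))$ is concave on $[\Phi^{-1}(T),\w_{\max}]$. In (S1), write $c_e(x)=\alpha_ex+b_e$ and $C=C_0(F)$. Then $F=D-N(C)$, where $N(C)=\sum_{e\ne e_0}(C-b_e)_+/\alpha_e$ is convex. In (S2), write $x=D-F$. For $F\in[\Fmin,T]$, the loss is an increasing affine function of $C$ or of $x$, respectively, and
\[
\Phi^{-1}(F)=\frac{C-b}{D-N(C)}\ \text{ in (S1)},\qquad
\Phi^{-1}(F)=\frac{c_{e_1}(x)-b}{(D-x)^d}\ \text{ in (S2)}.
\]
Each expression is a product of two positive increasing convex functions. It is therefore increasing and convex, and its inverse is concave. This proves the claim.

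\emph{Step 1: a relaxation.} Call $(\pi,l,u)$ \emph{admissible} if $\Fmin\le l\le u\le T$ and $\E\,\delta(\w,[G]_l^u)\le0$. Its \emph{nominal loss} is $\E\,\ell([G]_l^u)$. Call it \emph{$k$-admissible} if in addition $l=\max\{u-k,\Fmin\}$.

Given the equilibrium $F$ of $(\pi,k)$, take $l=\operatorname{ess\,inf}F$ and $u=\min\{\operatorname{ess\,sup}F,T\}$. Since $\E\,\delta(\w,F)=0$, we have $l\le F_0<T$, and $[G]_l^u=\min\{F,T\}$. This triple is admissible, with $u-l\le k$ and nominal loss $L(\pi,k)$.

Conversely, if $(\pi,l,u)$ is $k$-admissible, then $L(\pi,k)$ is at most its nominal loss. It suffices to show $F\ge[G]_l^u$. If $u\ge k$, then $H(u-k)\le0$, so $H$ has a zero at or above $u-k$, as required. If $u<k$, then $l=\Fmin$ and $F\ge\min\{G,k\}\ge[G]_l^u$.

\emph{Step 2: widening the interval.} We show that an admissible triple with $u-l\le k$ can be replaced by a $k$-admissible one with at most $d$ times its nominal loss. If $\Pr(G<l)=0$, simply lower $l$. Otherwise let $\mu=\E[\w\mid G<l]$ and $l'=\max\{u-k,\Phi(\mu)\}\le l$. Choose $\epsilon\in[0,1]$ with
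\begin{equation}\label{eq:mix}
\delta(\mu,l)=\epsilon\,\delta(\mu,u)+(1-\epsilon)\,\delta(\mu,l'),
\end{equation}
taking $\epsilon=1$ if $l=u$.

Replace each signal with $G\ge u$ by \low{}. Replace each signal with $G<l$ by \low{} with probability $\epsilon$, and by \high{} otherwise. Assign flow $u$ to \low{}, flow $l'$ to \high{}, and flow $G$ to the unchanged signals. By \eqref{eq:mix}, the expectation of $\delta$ is unchanged, hence nonpositive. The signal \high{} contributes a nonnegative amount, and the unchanged signals contribute zero. So \low{} contributes a nonpositive amount, and its new value of $G$ is at least $u$ whenever it has positive probability. The assigned flows are therefore the new $G$ clipped to $[\max\{u-k,\Fmin\},u]$, and the new triple is $k$-admissible.

It remains to show $\epsilon\ell(u)+(1-\epsilon)\ell(l')\le d\,\ell(l)$. In (S1), $\delta(\mu,F)=\mu(D-N(C))+b-C$ is concave and strictly decreasing in $C$. So \eqref{eq:mix} gives $\epsilon C_0(u)+(1-\epsilon)C_0(l')\le C_0(l)$, which suffices.

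In (S2), we may assume $l<u$. Let $R(z)$ be the secant slope of $\delta(\mu,\cdot)$ on $[z,u]$. The secant slope of $F^d$ on any such interval lies between $u^{d-1}$ and $du^{d-1}$. The remaining term $b-c_{e_1}(D-F)$ is increasing and concave. Hence $R(l)\le d\,R(l')$, and \eqref{eq:mix} gives
\[
\epsilon\ell(u)+(1-\epsilon)\ell(l')=\ell(u)+(u-l)\frac{R(l)}{R(l')}\le\ell(u)+d(u-l)\le d\,\ell(l).
\]

\emph{Step 3: passing to two cutoffs.} We show that the structure in an admissible triple can be replaced by a two-cutoff structure, keeping $l$, $u$ and admissibility, without raising the nominal loss. If $l=u$, every structure will do. Otherwise let $m_1=\Phi^{-1}(u)<m_2=\Phi^{-1}(l)$. The nominal loss is $\E\,v([M]_{m_1}^{m_2})$, and admissibility means
\begin{equation}\label{eq:adm}
l^d\,\E(M-m_2)_+\le u^d\,\E(m_1-M)_+.
\end{equation}
Let $P(m)=\E(m-M)_+$. It suffices to find $\eta\ge0$ and a two-cutoff structure whose corresponding function $\tilde P$ satisfies
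\begin{equation}\label{eq:P}
\tilde P\ge P+\eta\ \text{ on }[m_1,m_2],\quad\text{with equality at }m_1\text{ and }m_2.
\end{equation}
Indeed, both expectations in \eqref{eq:adm} then rise by $\eta$, and \eqref{eq:adm} persists because $l\le u$. Also $\E(m-[M]_{m_1}^{m_2})_+=P(m)-P(m_1)$ on $[m_1,m_2]$. So the new clipped mean is a mean-preserving spread of the old one, and the expectation of the concave function $v$ does not rise.

Consider the lines $\Gamma_t(m)=tm-\int_0^tQ$. By Jensen's inequality,
\[
\max\{\Gamma_0(m),\Gamma_1(m)\}\le P(m)\le\E(m-\w)_+=\max_{t\in[0,1]}\Gamma_t(m),
\]
and $\Gamma_t$ attains the last maximum at $m=Q(t)$. Since $\Gamma_t(m)$ is concave in $t$, the sets $I_i=\{t:\Gamma_t(m_i)\ge P(m_i)\}$ are closed intervals. Every subgradient $t$ of $P$ at $m_i$ lies in $I_i$, because
\[
\Gamma_t(Q(t))\ge P(Q(t))\ge P(m_i)+t(Q(t)-m_i).
\]
Put $t_1=\max I_1$ and $t_2=\min I_2$. Continuity and $\Gamma_0,\Gamma_1\le P$ give $\Gamma_{t_i}(m_i)=P(m_i)$.

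If $t_1\le t_2$, use $\pi(t_1,t_2)$. For this structure $\tilde P=\max\{\Gamma_t:t\in\{0,1\}\cup[t_1,t_2]\}$, so $\tilde P(m_i)=P(m_i)$. Let $m\in[m_1,m_2]$. If $m\le Q(t_1)$, then $P(m)\le\Gamma_{t_1}(m)$ by convexity, since this inequality holds at $m_1$ and at $Q(t_1)$. If $m\ge Q(t_2)$, then likewise $P(m)\le\Gamma_{t_2}(m)$. In between, $\tilde P(m)=\E(m-\w)_+\ge P(m)$. Thus \eqref{eq:P} holds with $\eta=0$.

If $t_1>t_2$, let $t$ be the secant slope of $P$ on $[m_1,m_2]$. It is at least a subgradient at $m_1$ and at most a subgradient at $m_2$. Hence $t\in I_1$ if $t\le t_1$, and $t\in I_2$ otherwise. In either case $\Gamma_t$ lies above the secant line by a constant $\eta\ge0$. For $\pi(t,t)$, the function $\tilde P=\max\{\Gamma_0,\Gamma_t,\Gamma_1\}$ equals $\Gamma_t$ on $[m_1,m_2]$. So \eqref{eq:P} holds again.

\emph{Step 4: proof of (i) and (ii).} Start from any $(\pi,k)$. Steps 1 and 3 give a two-cutoff structure with spillover at most $L(\pi,k)$ at the audience $k'=u-l\le k$. Inserting Step 2, with $k''$ in place of $k$, gives one with spillover at most $d\,L(\pi,k)$ at the audience $k''$. For $d=1$, take $k''=k$.

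The minima over two-cutoff structures are attained because $L(\pi(t_1,t_2),k)$ is continuous in $(t_1,t_2,k)$. Indeed, along a convergent sequence of parameters, $G$ converges almost surely. Every limit point of the zeros of $H$ is then a zero for the limiting parameters, and Proposition \ref{prop:eq} identifies the limiting flow.

\emph{Step 5: proof of (iii).} Take $D=2$, $\tau=1$, $b=0$ and $c_{e_1}(x)=x$. Then $\delta(\w,F)=\w F^d+F-2$ and $\ell(F)=(1-F)_+$. Fix $k\in(0,1)$. Let the states be $1/2$ and $W$, where $W$ is so large that $\Phi(W)<1-k$. Let the prior mean be $1+\eta$ with $\eta>0$. State $W$ then has probability above $1/(2W)$. For small $\eta$, we can therefore send \high{} only in state $W$, with total probability
\[
p'=\frac{\eta}{W(1-(1-k)^d)+k},
\]
and send \low{} otherwise. Assign flow $1-k$ to \high{} and flow $1$ to \low{}. The expectation of $\delta$ is $\eta-p'(\delta(W,1)-\delta(W,1-k))=0$. Its conditional expectation is positive on \high{}, and hence negative on \low{}. By Proposition \ref{prop:eq}, this is the equilibrium at audience $k$. So $L^*(k)\le kp'$.

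At audience $D$, every structure has spillover $\E\,v(M)$. The function $v$ is nonnegative, vanishes at $1$, and is concave on $[1,W]$. Hence $v(m)\ge(m-1)v(W)/(W-1)$ on $[1/2,W]$, and $L^*(D)\ge\eta(1-\Phi(W))/(W-1)>0$. It follows that
\[
L^*(D)\ge(1-\Phi(W))\,\frac{W(1-(1-k)^d)+k}{(W-1)k}\,L^*(k).
\]
As $W\to\infty$, the factor tends to $(1-(1-k)^d)/k$. This tends to $d$ as $k\to0$.
\end{proof}

Theorem \ref{thm:nonlinear} limits the reach of the plateau found in \cite{WA}. With affine costs, each traveler diverted in the worst state reduces the cost difference by the same amount. With a strongly convex incident cost, the first travelers diverted reduce it most. The authority then prefers frequent small diversions, and a small audience keeps each diversion small.

\section{Concluding Remarks}
Under Assumption \ref{as}, two cutoffs minimize the spillover on any detour link of a series-parallel network with one uncertain link, for every bounded prior and every audience. On two links with nonlinear costs, the size of the audience is itself worth choosing. Our results concern a common signal and a one-dimensional state. Private recommendations, independent incidents on several links, and networks that are not series-parallel are not covered. In the settings of Theorem \ref{thm:nonlinear}, it also remains to find formulas for the cutoffs.

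\end{document}
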